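# Coordinate-wise Energy Decrease with Infinitely Many Agents: A Sharp Threshold for Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

In finite dimension, a trajectory along which no coordinate moves uphill for a strongly convex energy must converge, however its coordinates are scheduled. We determine when this remains true for infinitely many agents. Suppose that a group of agents of weight $u$ feels the motion of the others with strength at most $\rho(u)$, where $\int_0^1\rho(u)\,du/u<\infty$. We prove that the squared displacement is then at most a constant times the energy lost, with a constant independent of the number of agents. Convexity can be replaced by a nondegeneracy condition, and the integral condition cannot be weakened. For quadratic energies with Hessian $\mathrm{Id}+K$, the exact threshold is Macaev's condition $\sum_j s_j(K)/j<\infty$ on the singular values of $K$. Beyond it, even Gauss–Seidel iterations can oscillate forever. We apply the result to nonlinear networks with a continuum of agents.

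## 1 Introduction

Let $(\Omega,\mu)$ be a $\sigma$-finite measure space of agents, and let $H=L^2(\Omega,\mu)$ be the real Hilbert space of their configurations. We study trajectories $y:\mathbb R^+\to H$ about which we know only that, for an energy $V:H\to\mathbb R$,

$$\dot y(t,\omega)\,\nabla V(y(t))(\omega)\le 0\qquad\text{for almost all } (t,\omega).\tag{1}$$

Each agent may thus wait, or move at any speed, as long as it does not move uphill. We also consider the strict version

$$\dot y(t,\omega)\ne0\ \Rightarrow\ \dot y(t,\omega)\,\nabla V(y(t))(\omega)<0\qquad\text{for almost all } (t,\omega).\tag{2}$$

For $H=\mathbb R^n$, condition (1) was studied by Hendrickx, Gerencsér and Fidan [7] for quadratic energies, and by Hendrickx and Gerencsér [6] for general ones. They proved that it forces convergence when $V$ is smooth and strongly convex, and used it to analyze networks with bounded measurement errors. Their proofs rely on compactness and on counting the vanishing partial derivatives. They give no estimate that is uniform in $n$, and do not apply to infinite populations. Passing to infinite populations can change the answer: symmetric consensus systems always converge for finitely many agents, but individual agents need not converge in a continuum [8].

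For a convex quadratic energy, minimizing along a coordinate is an orthogonal projection in the energy norm, so the question also concerns products of projections in arbitrary order. For a *finite* family of subspaces, such products converge in finite dimension [15], and weakly in general [1], though possibly not in norm [14,11,12]. They have finite length under a regularity condition on the family [5]. Kirchheim, Kopecká and Müller [10] showed, for a fixed number of lines in $\mathbb R^d$, that a small sum of squared steps implies a small displacement. The results for infinite families that we know of restrict the order of the projections, as in [16,3]. Condition (1) allows no such restriction.

We identify the condition on the interactions under which

$$\|y(t)-y(s)\|^2\le C\,\big(V(y(s))-V(y(t))\big)$$

holds along all trajectories satisfying (1), whatever the number of agents, and we show that this condition is sharp. For Hessians $\mathrm{Id}+K$, it is governed by the Macaev ideal, known for its role in triangular truncation [4]. Singular values $s_j(K)=O((\log j)^{-1-\varepsilon})$ guarantee convergence, whereas $s_j(K)=O(1/\log j)$ does not. Triangular truncation was known to affect the *rate* of cyclic Gauss–Seidel iterations by a logarithmic factor [13]. For arbitrary schedules, it decides convergence itself.

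Section 2 states the main theorem and its consequences. Section 3 constructs the counterexamples, and Section 4 treats a multi-agent system. The main theorem is proved in Section 5, and Section 6 lists open questions.

## 2 Main results

Throughout, $V$ is continuously Fréchet differentiable, and a *trajectory* is a locally absolutely continuous curve in $H$. By Fubini's theorem, such a curve $z$ has a jointly measurable version for which every $t\mapsto z(t,\omega)$ is locally absolutely continuous. We always use such a version. For measurable $E\subset\Omega$ and a time interval $I$, we write

$$\|x\|_E=\|1_Ex\|,\qquad (\operatorname{osc}_Iz)(\omega)=\sup_{s,t\in I}|z(t,\omega)-z(s,\omega)|.$$

We make two assumptions on a set $\mathcal U\subset H$.

**Assumption 1** *There are $L\ge0$, a probability measure $\nu$ on $\Omega$, and a nondecreasing $\rho:[0,1]\to\mathbb R^+$ with $\int_0^1\rho(u)\frac{du}{u}<\infty$, such that $F=\nabla V$ satisfies*

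$$\|F(x)-F(x')\|_E\le L\|x-x'\|_E+\rho(\nu(E))\,\|x-x'\|\tag{3}$$

*for all $x,x'\in\mathcal U$ and all measurable $E$.*

The two terms bound the effect on a group $E$ of its own motion and of the motion of the whole population. Neither has to be small. The assumption holds for every Lipschitz gradient on $\mathbb R^n$, with $\nu$ uniform and $\rho=0$ below $1/n$. When $\mu(\Omega)=1$, it also holds for the sum of a pointwise Lipschitz map and a Lipschitz map from $L^2$ to $L^q$, $q>2$, with $\nu=\mu$ and $\rho(u)=cu^{1/2-1/q}$.

**Assumption 2** *There is $M>0$ such that, for all $x,x'\in\mathcal U$ and all measurable $E$,*

$$\|x-x'\|\le M\big(\|\nabla V(x)\|_E+\|\nabla V(x')\|_E+\|x-x'\|_{E^c}\big).\tag{4}$$

This says that the positions of a group at equilibrium are stably determined by those of the other agents.

**Theorem 1** *Let Assumptions 1 and 2 hold on $\mathcal U$. There is a constant $C$, depending only on $L$, $M$ and $\rho$, such that every trajectory that satisfies (1) and stays in $\mathcal U$ during $I=[s,t]$ obeys*

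$$\|y(t)-y(s)\|^2+\|\operatorname{osc}_I\nabla V(y)\|^2\le C\,\big(V(y(s))-V(y(t))\big).\tag{5}$$

*In particular, if $y$ eventually stays in $\mathcal U$ and $V(y(t))$ is bounded below, then $y(t)$ converges in $H$ and $\nabla V(y(t))$ converges almost everywhere.*

The proof is given in Section 5. The theorem also applies locally. If $\mathcal U$ contains the closed ball of radius $r$ around $y(s)$, and

$$C\big(V(y(s))-\inf_tV(y(t))\big)<r^2,\tag{6}$$

then (5) prevents $y$ from reaching the boundary of that ball after time $s$, so $y$ converges.

**Corollary 2** *Let $V$ be strongly convex and satisfy Assumption 1 on $H$. Then every trajectory satisfying (1) obeys (5) and converges in $H$. Moreover, every sequence obtained by successively minimizing $V$ over the coordinates in arbitrary measurable sets $E_1,E_2,\dots$ converges in $H$.*

**PROOF.** Let $v=x-x'$ and $q=\nabla V(x)-\nabla V(x')$, and let $\lambda$ be the constant of strong convexity. Then

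$$\lambda\|v\|^2\le\langle q,v\rangle\le\|q\|_E\|v\|+(L+\rho(1))\|v\|\,\|v\|_{E^c},$$

which gives Assumption 2. Since $V$ is bounded below, Theorem 1 gives the first claim.

The flow $\dot y=-1_E\nabla V(y)$ satisfies (1). It converges, uniformly on bounded sets, to the minimizer over the coordinates in $E$, which depends continuously on the initial point. The outcome of finitely many minimizations is therefore a limit of endpoints of trajectories satisfying (1). The displacement bound in (5) passes to this limit, so the sequence is Cauchy. □

For quadratic energies we obtain an exact criterion. We denote the singular values of a compact operator by $s_1(K)\ge s_2(K)\ge\cdots$.

**Theorem 3** *Let $H$ be infinite-dimensional and let $s_1\ge s_2\ge\dots>0$. Consider all energies $V(x)=\frac12\langle x,(\mathrm{Id}+K)x\rangle$ with $K$ compact and self-adjoint, $\mathrm{Id}+K\succ0$, and $s_j(K)\le s_j$ for all $j$. The following are equivalent:*

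*(a) $\sum_j s_j/j<\infty$;*

*(b) for each of these energies, every trajectory satisfying (1) converges in $H$ and almost everywhere;*

*(c) for each of these energies, every trajectory satisfying (2) converges weakly.*

*Under (a), and in any dimension, (5) holds with a constant depending only on $(s_j)$ and on a positive lower bound for $\mathrm{Id}+K$.*

**PROOF.** Let $\phi_j$ be orthonormal eigenvectors associated with the $s_j(K)$, and set

$$\nu(E)=\sum_j\frac{\|\phi_j\|_E^2}{j(j+1)}.$$

If there are finitely many $\phi_j$, add any measure that makes $\nu$ a probability. Let $u=\nu(E)$. If $u=0$, then $Kv$ vanishes on $E$ for every $v$. Otherwise, let $N=\lfloor u^{-1/4}\rfloor$. Splitting the spectral expansion of $K$ after $N$ terms, and using $\|\phi_j\|_E^2\le j(j+1)u$, we get for unit vectors $v$

$$\|Kv\|_E\le\Big(u\sum_{j\le N}j(j+1)s_j^2\Big)^{1/2}+s_{N+1}\le\sqrt2\,s_1u^{1/8}+s_{N+1}.\tag{7}$$

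Call the last expression $\rho(u)$. It is nondecreasing, and

$$\int_0^1\rho(u)\frac{du}u\le8\sqrt2\,s_1+4\sum_j \frac{s_j}{j}.$$

Under (a), Assumption 1 thus holds with $L=1$, and Corollary 2 applies. The map $K$ satisfies (3) with $L=0$, so $Ky(t)$ converges almost everywhere by Remark 3 in Section 5. Hence so does $y=\nabla V(y)-Ky$, which proves (b).

Clearly (b) implies (c). Proposition 5 below shows that (c) implies (a). □

Without convexity, we obtain an alternative of the kind considered in [6]. Accumulation points are taken in norm.

**Corollary 4** *Let $V$ be of class $C^2$ and satisfy Assumption 1 near every point. Suppose that each Hessian is the sum of a compact operator and of multiplication by a bounded function with a positive lower bound. For every trajectory satisfying (1), at least one of the following holds:*

*(a) $y$ converges;*

*(b) at every accumulation point $\bar y$, there is $v\ne0$ whose pointwise products with $\nabla V(\bar y)$ and $\nabla^2V(\bar y)v$ satisfy*

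$$v\,\nabla V(\bar y)=0,\qquad v\,\big(\nabla^2V(\bar y)v\big)\le0$$

*almost everywhere, with equality on the atoms of $\mu$. If $\nabla^2V(\bar y)\succeq0$, then $v$ is in its kernel.*

**PROOF.** Suppose that $y$ does not converge and accumulates at $\bar y$. Then $V(y(t))$ decreases to $V(\bar y)$. By (6), Assumption 2 fails on every ball around $\bar y$. Choose $x_k,x_k'\to\bar y$ and $E_k$ violating (4) with $M=k$. Write $Q=\nabla^2V(\bar y)=d+K$ as in the statement, and let $v_k=(x_k-x_k')/\|x_k-x_k'\|$. Then

$$\|v_k\|_{E_k^c}\to0,\qquad\|Qv_k\|_{E_k}\to0,\qquad\|\nabla V(\bar y)\|_{E_k}\to0.$$

Along a subsequence, $v_k\to v$ weakly and $1_{E_k}\to\chi$ weak-$*$, with $0\le\chi\le1$. Put $g=-Kv/d$. Since $K$ is compact, the first two limits give $\|v_k-1_{E_k}g\|\to0$. Hence $v=\chi g$ and $\int\chi g^2\,d\mu=1$, so $v\neq0$. The third limit gives $\chi\nabla V(\bar y)=0$. Finally, $v\,(Qv)=d\chi(\chi-1)g^2\le0$, and $\chi\in\{0,1\}$ on atoms. □

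**Remark 1** *In $\mathbb R^n$, the hypotheses hold for every $C^2$ energy. Theorem 1 of [6] places $v$ in the kernel of the Hessian even when the Hessian is indefinite. That conclusion is too strong, as $V(x)=x_1x_2$ and $y(t)=(0,\sin t)$ show. Corollary 4 gives a valid replacement, and leaves the convex results of [6] unchanged.*

## 3 Tightness

**Proposition 5** *Let $s_1\ge s_2\ge\dots>0$ satisfy $\sum_js_j/j=\infty$. There is a compact self-adjoint $K$ on $\ell^2$, with $\|K\|\le\frac12$ and $s_j(K)\le s_j$, such that some sequence of exact single-coordinate minimizations of $\frac12\langle x,(\mathrm{Id}+K)x\rangle$ has a non-convergent coordinate, although it updates every coordinate infinitely often.*

The linear interpolation of this sequence satisfies (2). The example transfers to any infinite-dimensional $H$: identify the basis of $\ell^2$ with normalized indicators of disjoint sets, and extend $K$ by zero. Proposition 5 therefore completes the proof of Theorem 3.

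The idea is to build a weak coupling that doubles a displacement without dissipating energy. We arrange copies of it on a tree, so that small motions at depth $N$ move the root by a unit distance at a cost of order $4^{-N}$. The coupling is supplied by the next lemma.

**Lemma 6** *Let $\beta_1\ge\beta_2\ge\dots>0$ satisfy $\sum_j\beta_j/j=\infty$. There are $m\ge2$ and an $m\times m$ matrix $B$ with $s_j(B)\le\beta_j$ whose lower triangular part $T$, diagonal included, satisfies*

$$\langle Te,e\rangle=2,\qquad\|T\|\le20,\qquad\text{where } e=\mathbf 1/\sqrt m.$$

**PROOF.** Choose $m\ge2$ with $\sum_{j\le m}\beta_j/j\ge2\pi$. The lower triangular matrix of ones, $\Sigma$, has the classical singular values

$$\sigma_j=\Big(2\sin\frac{(2j-1)\pi}{4m+2}\Big)^{-1}\ge\frac{m}{\pi j}.$$

Let $B$ have the same singular vectors as $\Sigma$, and singular values $\gamma\beta_j$. Then

$$\langle Te,e\rangle=\frac1m\operatorname{tr}(B^\top\Sigma)\ge\frac\gamma\pi\sum_{j\le m}\frac{\beta_j}j.$$

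Some $\gamma\in(0,1]$ thus gives $\langle Te,e\rangle=2$, and then $\sum_js_j(B)/j\le2\pi$.

It remains to prove Macaev's inequality (see [4]) in the form $\|T\|\le3\sum_js_j(B)/j$. For unit vectors $a,b$, we have $\langle Ta,b\rangle=\operatorname{tr}(B^\top X)$, where $X$ is the lower triangular part of $ba^\top$. Fix an integer $r\ge1$. Scan the indices, and mark one whenever the sum of $a_i^2+b_i^2$ since the previous mark exceeds $2/r$. There are at most $r-1$ marks and $r$ runs of unmarked indices.

The diagonal block of $X$ on each run has norm at most $1/r$. The rest of $X$ has rank at most $2r-1$, since the columns of each run, and each marked column, contribute rank at most one. Thus $s_{2r}(X)\le1/r$. Together with $s_1(X)\le1$, this gives $s_j(X)\le3/j$, and von Neumann's trace inequality concludes. □

**PROOF of Proposition 5.** By passing to a smaller sequence with divergent sum, we may assume that $s_1\le\frac12$ and $s_j\to0$.

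*The energy.* Let $n_0=1$. Given $n_k$, apply Lemma 6 with $\beta_j=s_{6jn_k}/22$. This gives $m_k,B_k,T_k,e_k$, and we set

$$S_k=B_k-T_k,\qquad n_{k+1}=n_km_k,\qquad\eta_k=2^{-k}/\sqrt{n_k}.$$

Consider the rooted tree in which each of the $n_k$ nodes of depth $k$ has $m_k$ ordered children. A node $a$ of depth $k$ carries coordinates $x_a\in\mathbb R^{m_k}$. Its *output* is $\langle x_a,e_k\rangle$, and $z_a\in\mathbb R^{m_k}$ denotes the vector of outputs of its children. The map $Z:(x_a)_a\mapsto(z_a)_a$ is a contraction of $\ell^2=\bigoplus_a\mathbb R^{m_k}$. Here and below, $k$ is the depth of $a$. Define

$$V(x)=\frac12\|x\|^2+\sum_a\Big\langle B_kz_a,\frac12T_kz_a-x_a\Big\rangle+\frac12\sum_a\eta_{k+1}\big\langle S_k^\top T_k\mathbf 1,z_a\big\rangle.\tag{8}$$

The linear term is continuous, because the $S_k^\top T_k$ are uniformly bounded and $n_km_k\eta_{k+1}^2=4^{-k-1}$. We will remove it at the end by a translation.

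Let $\mathbf B=\bigoplus_aB_k$ and $\mathbf T=\bigoplus_aT_k$. The Hessian of $V$ is $Q=\mathrm{Id}+K$, where

$$K=Y+Y^*,\qquad Y=\big(\tfrac12\mathbf TZ-\mathrm{Id}\big)^*\mathbf BZ.$$

**Claim 1:** $s_j(K)\le s_j$ for every $j$.

List the singular values of the blocks of $\mathbf B$ by depth, and within each depth in decreasing order. The $n_k$ copies of $s_j(B_k)$ have positions at most $n_1+\dots+n_k+jn_k\le3jn_k$. The $i$-th item of the list is therefore at most $s_{2i}/22$. Hence $\mathbf B$ is compact and $s_i(\mathbf B)\le s_{2i}/22$. Since $\|\frac12\mathbf TZ-\mathrm{Id}\|\le11$, we get $s_{2i-1}(K)\le2s_i(Y)\le s_{2i}$, which proves the claim.

*A path of almost constant energy.* Fix $N\ge1$, and call the nodes of depth $N$ *leaves*. Order them lexicographically. For $0\le i\le n_N$, define a configuration $x^i$ as follows:

- the first $i$ leaves have $x_a=\eta_Ne_N$;
- the other leaves and all deeper nodes have $x_a=0$;
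- the nodes of depth $k<N$ have $x_a=T_kz_a$, computed from the leaves upward.

Then $x^0=0$. If all children of a node of depth $k<N$ have output $\eta_{k+1}$, then $z_a=\frac12\eta_ke_k$, and its own output is $\frac12\eta_k\langle T_ke_k,e_k\rangle=\eta_k$.

Let $g_N$ equal $\eta_Ne_N$ on each leaf and $0$ elsewhere, so that $\|g_N\|=2^{-N}$. As $N\to\infty$, the final configurations $x^{n_N}$ converge to the vector $\hat x\in\ell^2$ given by $\hat x_a=\frac12\eta_kT_ke_k$. Its root output is $1$.

Let $c$ be the $i$-th leaf. Define a finite set of coordinates $J_i$, consisting of all coordinates of $c$ and, for each proper ancestor $a$, of the coordinates $j\ge l$ of $x_a$, where the $l$-th child of $a$ leads to $c$. Since each $T_k$ is lower triangular, $x^i-x^{i-1}$ is supported on $J_i$.

**Claim 2:** On $J_i$, we have $\nabla V(x^{i-1})=0$ and $\nabla V(x^i)=g_N$.

In both configurations, an ancestor $a$ as above has

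$$z_a=(\eta_{k+1},\dots,\eta_{k+1},\,*\,,0,\dots,0),$$

with $*$ in position $l$. First differentiate (8) as if the $z_a$ were independent of the $x_a$. Using $x_a=T_kz_a$, the derivative with respect to $z_a$ is

$$\tfrac12T_k^\top S_kz_a+\tfrac12S_k^\top T_k(\eta_{k+1}\mathbf 1-z_a).$$

Its $l$-th entry vanishes, because $T_k^\top S_k$ is strictly upper triangular and $S_k^\top T_k$ is strictly lower triangular. In the chain rule, the dependence of the $z$ variables on $x$ thus contributes nothing at the nodes on the branch leading to $c$.

What remains of the gradient at such a node is $x_a-B_kz_a$. At a proper ancestor, this equals $-S_kz_a$, whose entries $j\ge l$ vanish. At $c$, it equals $x_c$. This proves the claim.

*Going back and forth.* Let $x^*$ minimize $V$, and let $x_N^*=x^*+Q^{-1}g_N$, which minimizes $V-\langle g_N,\cdot\rangle$. For either energy, minimization over a finite set $J$ of coordinates acts on the difference from the minimizer as the projection $\Pi_J$ onto $\{v:(Qv)_J=0\}$. This projection is orthogonal for the norm $\|v\|_Q=\langle v,Qv\rangle^{1/2}$. Claim 2 gives

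$$\Pi_{J_i}(x^i-x^*)=x^{i-1}-x^*,\qquad\Pi_{J_i}(x^{i-1}-x_N^*)=x^i-x_N^*.\tag{9}$$

Each $\Pi_J$ is the pointwise limit of the powers of $\prod_{j\in J}\Pi_{\{j\}}$, by convergence of the Gauss–Seidel method for finite positive definite systems.

Put $\xi_0=-x^*$ and $\xi_1=\hat x-x^*$. All these projections are contractions for $\|\cdot\|_Q$, and $x_N^*\to x^*$, $x^{n_N}\to\hat x$. By (9), for every $\varepsilon>0$ there are therefore finite products $P,P'$ of single-coordinate projections with

$$\|P\xi_0-\xi_1\|_Q<\varepsilon,\qquad\|P'\xi_1-\xi_0\|_Q<\varepsilon.$$

They involve all coordinates of depth at most $N$, and $N$ can be taken arbitrarily large.

We now concatenate approximate products, as in [12]. Start at $\xi_0$ and apply such pairs $P,P'$ successively, with $\varepsilon=2^{-r}/10$ and $N\ge r$ for $r=1,2,\dots$. By contractivity, the accumulated error is at most $1/5$ in $\|\cdot\|_Q$, hence less than $0.3$ in $\ell^2$. The root output is thus alternately within $0.3$ of two values that differ by $1$. One of the finitely many root coordinates must fail to converge. □

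The same example shows that the integral condition in Assumption 1 is exact.

**Corollary 7** *Let $\rho:[0,1]\to\mathbb R^+$ be nondecreasing, with $\rho(u)/\sqrt u$ nonincreasing and $\int_0^1\rho(u)\frac{du}u=\infty$. Some strongly convex quadratic energy has a gradient satisfying (3) with this $\rho$ and $L=1$, and admits a non-convergent trajectory satisfying (2).*

**PROOF.** Apply Proposition 5 with $s_j=\frac13\rho(j^{-4})$. In the first bound of (7), we have $us_j^2\le\frac19j^{-4}\rho(u)^2$ for $j\le N$, and $s_{N+1}\le\frac13\rho(u)$. Since $\sum_j(j+1)j^{-3}<4$, that bound is at most $\rho(u)$. □

**Remark 2** *The obstruction is also visible in finite networks. Use at every depth the same matrix $B$, obtained from Lemma 6 with a small constant sequence $\beta_j$, and keep only the nodes of depth at most $N$. The interaction graph has degree bounded independently of $N$, and the condition number is as close to $1$ as we wish. By Claim 2, the polygonal path $x^{n_N},\dots,x^0$ satisfies (1) and loses energy $\frac12n_N\eta_N^2=\frac124^{-N}$, while its endpoints are at distance at least $1$. The best constant in (5) therefore grows at least as a power of the number of agents.*

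## 4 Example of application

### 4.1 System description

We extend the network of [6, Section 4] to a population with $\mu(\Omega)=1$, which may be finite or a continuum. Agents have preferences on their relative positions, encoded by

$$V(x)=\frac12\iint f_{\omega\omega'}\big(x(\omega')-x(\omega)\big)\,d\mu(\omega)\,d\mu(\omega').$$

Under the robust control law of [6], an agent moves only when its noisy measurements certify the sign of its partial derivative. This enforces (1), whatever the disturbances, interruptions and sign-preserving actuator nonlinearities. We use nothing else about the dynamics. We write $\bar v=\int v\,d\mu$.

**Assumption 3** *The functions $f_{\omega\omega'}(z)=f_{\omega'\omega}(-z)\ge0$ are jointly measurable, of class $C^2$ in $z$, and uniformly bounded at $z=0$. There are $b,\lambda>0$ and a symmetric kernel $G\ge0$, with $\int G(\omega,\cdot)\,d\mu>0$ for every $\omega$, such that $G(\omega,\omega')\le f''_{\omega\omega'}\le b$ and*

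$$\frac12\iint G(\omega,\omega')\big(v(\omega)-v(\omega')\big)^2d\mu\,d\mu\ge\lambda\|v-\bar v\|^2\qquad\forall v\in H.$$

The last inequality is a spectral gap, the quantitative form of connectivity.

### 4.2 Analysis using Theorem 1

**Proposition 8** *Under Assumption 3, let $y$ be a trajectory satisfying (1).*

*(a) If a set of agents of measure $\eta>0$ never moves, then $y$ converges in $H$ and almost everywhere, and (5) holds with $C$ depending only on $b,\lambda,\eta$.*

*(b) In general, $y$ converges in $H$ and almost everywhere, or $\nabla V(y(t))\to0$ in measure.*

**PROOF.** We have $\nabla V(x)(\omega)=-\int f'_{\omega\omega'}(x(\omega')-x(\omega))\,d\mu(\omega')$. For $v=x-x'$ and $q=\nabla V(x)-\nabla V(x')$, this gives

$$q(\omega)=\int a(\omega,\omega')\big(v(\omega)-v(\omega')\big)\,d\mu(\omega')\tag{10}$$

with a symmetric kernel $a$ satisfying $G\le a\le b$. Hence Assumption 1 holds on $H$ with $L=b$, $\nu=\mu$ and $\rho(u)=b\sqrt u$. Moreover, for every $E$,

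$$\lambda\|v-\bar v\|^2\le\langle q,v\rangle\le\big(\|q\|_E+2b\|v\|_{E^c}\big)\|v\|.$$

If $\mu(S)\ge\eta$, then $\sqrt\eta\,|\bar v|\le\|v\|_S+\|v-\bar v\|$, and so $\|v\|^2\le\frac3\eta\big(\|v\|_S^2+\|v-\bar v\|^2\big)$. Combining these bounds gives

$$\|v\|\le M_0\big(\|v\|_S+\|q\|_E+\|v\|_{E^c}\big),\qquad M_0=M_0(b,\lambda,\eta).\tag{11}$$

For (a), let $S$ be the set of motionless agents. By (11), Assumption 2 holds on $\mathcal U=\{x:x=y(0)\text{ on }S\}$, so Theorem 1 applies.

For (b), suppose that the gradient does not tend to $0$ in measure. There are then $\eta>0$ and arbitrarily large times $s$ with $\mu\{|\nabla V(y(s))|>\eta\}\ge2\eta$. Let $\mathcal U$ be the closed ball of radius $r=\eta^{3/2}/(4b)$ around such a point $y(s)$. If $\mu(E^c)\ge\eta$, then (4) follows from (11) with $S=E^c$. Otherwise, every $x\in\mathcal U$ satisfies

$$\|\nabla V(x)\|_E\ge\eta^{3/2}-2br=2br,$$

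and (4) holds with $M=1/b$. The constants do not depend on $s$, and $V\ge0$. Hence (6) holds for large $s$, and $y$ stays in $\mathcal U$ from then on.

In both cases, $y$ converges in $H$ and $\nabla V(y)$ converges almost everywhere. By (10),

$$|v(\omega)|\int G(\omega,\cdot)\,d\mu\le|q(\omega)|+b\|v\|.$$

Apply this to $v=y(t)-y(s)$ for rational $s,t$. By continuity in time, almost every agent converges. □

For finitely many agents, the strict condition (2) guarantees convergence without any motionless agent [6, Corollary 6]. For infinitely many, the second alternative in (b) cannot be removed.

**Example 1** *Take $f_{\omega\omega'}(z)=z^2/2$, so that $\nabla V(x)=x-\bar x$. For $j\ge1$, place a group $\Omega_j$ of measure $4^{-j}$ at $(-1)^j$. The remaining agents form a crowd, initially at $0$. In stage $j$, the crowd moves to $(-1)^j/2$. Then $\Omega_j$ moves to the same point and joins the crowd.*

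The barycenter of $\bigcup_{i\ge j}\Omega_i$ at the start of stage $j$ is $\frac35(-1)^j$. In each move, the moving group therefore heads toward the barycenter of all other agents without reaching it. Thus (2) holds, and yet every agent oscillates forever.

## 5 Proof of Theorem 1

### 5.1 Introduction and proof structure

Fix a compact time interval $I_0$ during which $y\in\mathcal U$. All intervals below are closed subintervals of $I_0$. By (3), $\nabla V$ is Lipschitz on $\mathcal U$, so $p(t)=\nabla V(y(t))$ is absolutely continuous. Define the energy dissipated by one agent and by all agents as

$$D_\omega(I)=\int_I|p(t,\omega)|\,|\dot y(t,\omega)|\,dt,\qquad D(I)=\int_\Omega D_\omega(I)\,d\mu(\omega).$$

Condition (1) and the chain rule give $D([s,t])=V(y(s))-V(y(t))$.

To work with a quantity known to be finite, we fix $\theta>0$ and set

$$w(I)=D(I)+\theta\int_I(1+\|\dot y\|)\,dt.$$

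Let $\Lambda_I\ge0$ be the least number such that

$$\|y(t)-y(s)\|\le\Lambda_I\sqrt{w([s,t])}\qquad\forall[s,t]\subset I.\tag{12}$$

Then $\Lambda_I^2\le\theta^{-1}\int_{I_0}\|\dot y\|\,dt<\infty$. We will bound $\Lambda_{I_0}$ in terms of $L,M,\rho$ alone.

An agent whose partial derivative stays away from zero pays for its motion in energy. The other agents, which we call active, may move almost for free. By Assumption 2, it suffices to bound their partial derivatives at the two ends of the interval. Each of these was small at some time, but that time depends on the agent. Section 5.2 handles this with a maximal inequality, proved by the dyadic chaining used for the Rademacher–Menshov theorem [9]; see also [2].

This gives an inequality of the form $\Lambda\le c+c'\Lambda$, in which $c'$ need not be small. Section 5.3 obtains a small coefficient through an induction on the weight of the active agents. That step is inspired by the count of vanishing partial derivatives in [6,7].

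### 5.2 A maximal inequality and the active agents

For $u\in[0,1]$, let

$$\delta(u)=4\sum_{j\ge0}\big(\rho(2^{-j/2}u)+2^{-j/4}\rho(u)\big).$$

The integral condition on $\rho$ makes $\delta(1)$ finite and implies $\rho(u)\to0$ as $u\to0$. The function $\delta$ is nondecreasing, and $\delta(u)\to0$ as $u\to0$ by dominated convergence.

**Lemma 9** *Let $F:\mathcal U\to H$ satisfy (3), and let $z(t)=F(y(t))$. For every interval $I$, there is a measurable $R_I\ge0$ such that*

$$|z(t,\omega)-z(s,\omega)|\le2L\int_s^t|\dot y(\tau,\omega)|\,d\tau+R_I(\omega)\qquad\forall[s,t]\subset I,\tag{13}$$

*and, for every measurable $E$,*

$$\|R_I\|_E\le\delta(\nu(E))\,\Lambda_I\sqrt{w(I)}.\tag{14}$$

**PROOF.** If $I$ is a point, take $R_I=0$. Otherwise, let $\mathcal D_j$ be the subdivision of $I$ into $2^j$ intervals of equal $w$-measure. These subdivisions are nested, and their endpoints are dense in $I$. Write $\Delta_J$ for the increment over $J$, and define

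$$r_J=\big(|\Delta_Jz|-2L|\Delta_Jy|\big)_+,\qquad R_I=2\sum_{j\ge0}\max_{J\in\mathcal D_j}r_J.$$

An interval between two subdivision points splits into finitely many members of the $\mathcal D_j$, with at most two for each $j$. This proves (13) for such intervals, and continuity gives it for all intervals.

On $E'=E\cap\{r_J>0\}$, we have $L|\Delta_Jy|\le\frac12|\Delta_Jz|$. Applying (3) to $E'$ therefore gives

$$\|r_J\|_E\le\|\Delta_Jz\|_{E'}\le2\rho(\nu(E))\,\|\Delta_Jy\|.\tag{15}$$

Fix $j$ and put $u=\nu(E)$. Partition $E$ into sets $E_J$, $J\in\mathcal D_j$, such that $r_J$ attains the maximum on $E_J$. At most $2^{j/2}$ of these sets have $\nu(E_J)>2^{-j/2}u$. Using (15) on each $E_J$, and then (12), we obtain

$$\begin{aligned}
\Big\|\max_{J\in\mathcal D_j}r_J\Big\|_E^2&\le4\Lambda_I^2\,2^{-j}w(I)\sum_{J\in\mathcal D_j}\rho(\nu(E_J))^2\\
&\le4\Lambda_I^2\,w(I)\big(\rho(2^{-j/2}u)^2+2^{-j/2}\rho(u)^2\big).
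\end{aligned}$$

Taking square roots and summing over $j$ gives (14). □

We define the set of agents that are *active* on $I$ by

$$A(I)=\Big\{\omega:\ \min_{t\in I}|p(t,\omega)|\le\sqrt{D_\omega(I)}\Big\}.$$

It is measurable, and $I'\subset I$ implies $A(I')\subset A(I)$.

**Lemma 10** *Let $s,t\in I$, and let $E\subset A(I)$ be measurable. Then*

$$\|y(t)-y(s)\|_{A(I)^c}\le\sqrt{w(I)},\tag{16}$$

$$\|p(t)\|_E\le\big(1+2L+\delta(\nu(E))\Lambda_I\big)\sqrt{w(I)},\tag{17}$$

$$\|\operatorname{osc}_Ip\|\le2\big(1+2L+\delta(1)\Lambda_I\big)\sqrt{w(I)}.\tag{18}$$

**PROOF.** Suppose that $|p(\cdot,\omega)|>\sqrt{D_\omega(I)}$ in the interior of an interval $J\subset I$. By the definition of $D_\omega$,

$$\int_J|\dot y(\tau,\omega)|\,d\tau\le\sqrt{D_\omega(I)}.\tag{19}$$

This includes the case $D_\omega(I)=0$, in which $\dot y(\cdot,\omega)$ vanishes almost everywhere on $J$. For $\omega\notin A(I)$ we can take $J=I$, and (16) follows by squaring and integrating.

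For $\omega\in A(I)$, let $\tau\in I$ be a time closest to $t$ at which $|p(\tau,\omega)|\le\sqrt{D_\omega(I)}$. Between $\tau$ and $t$, we may use (19), together with Lemma 9 for $F=\nabla V$. This gives

$$|p(t,\omega)|\le(1+2L)\sqrt{D_\omega(I)}+R_I(\omega),\tag{20}$$

and (17) follows from (14).

Finally, $\operatorname{osc}_Ip$ is everywhere at most twice the right-hand side of (20). On $A(I)$ this follows from (20), and outside $A(I)$ from (13) and (19). This proves (18). □

### 5.3 Induction on the weight of the active agents

For $a\ge0$, let

$$\Lambda(a)=\sup\{\Lambda_I:\ \nu(A(I))<a\},$$

where an empty supremum is $0$. These numbers are finite, $\Lambda(0)=0$, and $\Lambda(a)=\Lambda_{I_0}$ for $a>1$. Choose $\varepsilon\in(0,1]$ with $4M\delta(\varepsilon)\le1$.

**Proposition 11** *For every $a\ge0$,*

$$\Lambda(a+\varepsilon)\le2M(5+8L)+4M\delta(1)\,\Lambda(a).$$

**PROOF.** Let $I=[s,t]$ satisfy $\nu(A(I))<a+\varepsilon$.

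**Claim:** Both $\|p(s)\|_{A(I)}$ and $\|p(t)\|_{A(I)}$ are at most

$$\big(2+4L+\delta(1)\Lambda(a)+\delta(\varepsilon)\Lambda(a+\varepsilon)\big)\sqrt{w(I)}.$$

If $\nu(A(I))<a$, this follows directly from (17). Otherwise, define

$$t'=\sup\{\tau\in I:\ \nu(A([\tau,t]))\ge a\},\qquad I'=[t',t].$$

We check two properties of $I'$.

First, $\nu(A(I'))\ge a$. This is clear if $t'=s$. If $t'>s$, the sets $A([\tau,t])$ have weight at least $a$ for $s\le\tau<t'$. They decrease to $A(I')$ as $\tau\uparrow t'$, because both sides of the inequality defining them are continuous in $\tau$.

Second, $\Lambda_{I'}\le\Lambda(a)$. This is clear if $t'=t$. Otherwise $\Lambda_{[\tau,t]}\le\Lambda(a)$ for every $\tau\in(t',t]$, and (12) extends to $\tau=t'$ by continuity.

We now apply (17) twice. On $I'$, with $E=A(I')$, it gives

$$\|p(t)\|_{A(I')}\le\big(1+2L+\delta(1)\Lambda(a)\big)\sqrt{w(I)}.$$

On $I$, we take $E=A(I)\setminus A(I')$, which has weight less than $\varepsilon$, and obtain

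$$\|p(t)\|_{A(I)\setminus A(I')}\le\big(1+2L+\delta(\varepsilon)\Lambda(a+\varepsilon)\big)\sqrt{w(I)}.$$

Adding these bounds proves the claim for $p(t)$. The proof for $p(s)$ is symmetric, using intervals $[s,\tau]$.

Apply Assumption 2 to $y(s)$ and $y(t)$, with $E=A(I)$. By the claim and (16),

$$\|y(t)-y(s)\|\le M\big(5+8L+2\delta(1)\Lambda(a)+2\delta(\varepsilon)\Lambda(a+\varepsilon)\big)\sqrt{w(I)}.$$

The condition $\nu(A(I))<a+\varepsilon$ passes to subintervals, so the same bound holds on each of them. Taking the supremum, and using the choice of $\varepsilon$, gives

$$\Lambda(a+\varepsilon)\le M(5+8L)+2M\delta(1)\Lambda(a)+\tfrac12\Lambda(a+\varepsilon).$$

Since $\Lambda(a+\varepsilon)$ is finite, the result follows. □

To complete the proof of Theorem 1, apply Proposition 11 a total of $\lfloor1/\varepsilon\rfloor+1$ times, starting from $a=0$. This gives $\Lambda_{I_0}\le\Lambda_*$, where $\Lambda_*$ depends only on $L,M,\rho$. Insert this bound in (12) and (18), and let $\theta\to0$. We obtain (5) with

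$$C=\Lambda_*^2+4\big(1+2L+\delta(1)\Lambda_*\big)^2.$$

Suppose finally that $y$ eventually stays in $\mathcal U$ and that $V(y(t))$ is bounded below. Then $V(y(t))$ converges, and (5) shows that $y(t)$ is Cauchy in $H$. Letting $t\to\infty$ in (5) also shows that $\|\operatorname{osc}_{[s,\infty)}p\|\to0$ as $s\to\infty$. These oscillations decrease with $s$, so they tend to zero almost everywhere, and $p(t,\omega)$ converges for almost every $\omega$. □

**Remark 3** *Suppose that another map $F$ satisfies (3) with the same $\nu,\rho$ and with $L=0$. Lemma 9 and the bound $\Lambda_I\le\Lambda_*$ give $\|\operatorname{osc}_IF(y)\|\le\delta(1)\Lambda_*\sqrt{D(I)}$. Under the hypotheses of the last paragraph, $F(y(t))$ therefore also converges almost everywhere.*

## 6 Conclusions and Open Research Directions

Strong convexity alone does not make coordinate-wise energy decrease a convergence criterion for infinitely many agents. It does so when the influence of the population on small groups satisfies the integral condition of Assumption 1. That condition is sharp, and it gives a bound on the displacement that is uniform in the size of the population. We leave the following questions open.

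*Sparse networks:* Theorem 3 is sharp among conditions on singular values, but particular operators outside the Macaev ideal, such as diagonal ones, still give convergence. The examples of Remark 2 have bounded degree and exponential volume growth. We do not know whether a similar example exists on a lattice.

*Size of the constant:* Our bound is exponential in $1/\varepsilon$, where $4M\delta(\varepsilon)\le1$. It would be useful to know the optimal dependence, in particular for the networks of Section 4.

*Degenerate energies:* Example 1 shows that positions can oscillate along the kernel of the Hessian, even under (2). Must the gradient nevertheless converge in norm whenever $\mathrm{Id}+K\succeq0$ and $K$ belongs to the Macaev ideal?

## References

[1] I. Amemiya and T. Ando. Convergence of random products of contractions in Hilbert space. *Acta Sci. Math. (Szeged)*, 26:239–244, 1965.

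[2] M. Christ and A. Kiselev. Maximal functions associated to filtrations. *J. Funct. Anal.*, 179:409–425, 2001.

[3] R. Eskandari and M. S. Moslehian. Convergence of random products of projections under infinite-periodic selections. arXiv:2609.13957, 2026.

[4] I. C. Gohberg and M. G. Krein. *Theory and Applications of Volterra Operators in Hilbert Space*. American Mathematical Society, 1970.

[5] C. S. Güntürk and N. T. Thao. Unrestricted (random) products of projections in Hilbert space: regularity, absolute convergence of trajectories and statistics of displacements. arXiv:1901.07516, 2019.

[6] J. M. Hendrickx and B. Gerencsér. Trajectory convergence from coordinate-wise decrease of general energy functions. arXiv preprint, March 2022.

[7] J. M. Hendrickx, B. Gerencsér and B. Fidan. Trajectory convergence from coordinate-wise decrease of quadratic energy functions, and applications to platoons. arXiv:1903.00290, 2019.

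[8] J. M. Hendrickx and A. Olshevsky. On symmetric continuum opinion dynamics. arXiv:1311.0355, 2013.

[9] B. S. Kashin and A. A. Saakyan. *Orthogonal Series*. American Mathematical Society, 1989.

[10] B. Kirchheim, E. Kopecká and S. Müller. Do projections stay close together? *J. Math. Anal. Appl.*, 350:859–871, 2009.

[11] E. Kopecká and V. Müller. A product of three projections. *Studia Math.*, 223:175–186, 2014.

[12] E. Kopecká and A. Paszkiewicz. Strange products of projections. arXiv:1508.05029, 2015.

[13] P. Oswald. On the convergence rate of SOR: a worst case estimate. *Computing*, 52:245–255, 1994.

[14] A. Paszkiewicz. The Amemiya–Ando conjecture falls. arXiv:1203.3354, 2012.

[15] M. Práger. Über ein Konvergenzprinzip im Hilbertschen Raum. *Czechoslovak Math. J.*, 10:271–282, 1960.

[16] M. Sakai. Strong convergence of infinite products of orthogonal projections in Hilbert space. *Appl. Anal.*, 59:109–120, 1995.
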